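# Robust Regression via Permanent Rejection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Torrent algorithm of Bhatia, Jain and Kar descends from Legendre's advice to discard the equations with large errors and solve again. Unlike Legendre, it reconsiders every discarded equation in every round, and it must be told how many to discard. We ask how many adversarial corruptions can be withstood when a rejection is final.

We introduce Tally, a parameter-free rule that rejects an equation for good once its accumulated squared residual reaches one. For fixed designs we find its sharp recovery condition in terms of subset strong convexity and smoothness. With $O(p)$ Gaussian samples it recovers the model exactly for every corruption fraction below $1-\sqrt{2/\pi}\approx0.202$, against the $1/65$ proved for Torrent. This constant is the exact breakdown point of Tally if the adversary may revise its corruptions between refits. The recovery guarantee extends to sparse high-dimensional regression.

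Read as forward selection, the same rule recovers $k$-sparse vectors whenever $\delta_{2k}<1/\sqrt2$, and more generally under the sharp Cai–Zhang conditions for $L_1$ minimization. It also matches the best $k$-sparse objective value with $\kappa k$ features, where $\kappa$ is the restricted condition number.

> *"The fighting strength of a force may be broadly defined as proportional to the square of its numerical strength multiplied by the fighting value of its individual units."*
> F. W. Lanchester, *Aircraft in Warfare*, 1916.

## 1 Introduction

In Robust Least Squares Regression (RLSR) one is given $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ and $y\in\mathbb R^n$, and may ignore $k$ equations:
$$\mathrm{OPT}_k=\min_{w\in\mathbb R^p,\ |S|=n-k}\ \sum_{i\in S}(y_i-x_i^\top w)^2. \tag{1}$$
The usual model is $y=X^\top w^*+b$, where an adversary who knows $X$ and $w^*$ chooses $b$ with at most $\alpha n$ nonzero entries.

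Bhatia, Jain and Kar [1] analyzed Torrent, which alternates between fitting the active set and replacing it by the points of smallest residual. They proved geometric convergence for Gaussian designs when $\alpha<1/65$, and traced the method to Legendre. Their proof needs wrongly discarded points to be able to return. Under permanent rejection, a bad fit removes clean points, and this can make the next fit worse.

Permanent rejection is nevertheless common in practice, usually by deleting the largest residual and refitting. That procedure is Orthogonal Matching Pursuit (OMP) applied to $b$. It was analyzed in [2] under a condition involving the smallest corruption. The result of [3] for OMP needs no such condition, but requires $\delta_{31k}<1/3$, which allows fewer than one percent of corruptions here.

Larger fractions are known for methods that keep all the data. Reweighting schemes report $1/5.25$ [4], and $0.1866$ for non-adversarial locations [5]. $L_1$ regression has the sharp threshold $0.239$ [6, 7].

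**Our Contributions**: We show that rejection can be permanent if it is based on an equation's whole record, and not only on its latest residual.

- *A sharp deterministic condition* (Theorem 2). Recovery is governed by the area under the subset strong convexity curve. The hypothesis of [1] implies ours.
- *The Gaussian breakdown point* (Theorems 3, 4 and 6). Tally tolerates every $\alpha<1-\sqrt{2/\pi}$, for any covariance, with dense noise, and in the sparse setting. To our knowledge this is the largest fraction proved for a method that only discards points and refits by least squares.
- *A guarantee for (1) with arbitrary responses* (Theorem 5). On well-spread designs, slightly more than $k$ rejections bring the residual sum of squares down to $\mathrm{OPT}_k$.
- *Greedy sparse recovery* (Theorems 8 and 9). The forward selection form of Tally needs only $\delta_{2k}<0.707$, $\delta_{3k}<0.816$ or $\delta_{4k}<0.866$. These are the sharp conditions for $L_1$ minimization [8]. The best conditions we know of for greedy or thresholding methods include $\delta_{3k}<0.618$ and $\delta_{4k}<0.51$ [9], and $\delta_{4k}<0.55$ [10]. The rule also matches the best $k$-sparse objective value exactly with $\kappa k$ features. Earlier $O(\kappa k)$ bounds [10, 11] have leading constants of at least 12, incur an additive error, and remove features along the way.

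Our Gaussian constant is below the $0.239$ of $L_1$ regression. Also, if the corruptions cannot be revised during the run, we only locate the dimension-free breakdown point of Tally between $0.202$ and $0.225$.

Several ingredients have precedents. Raising prices until a constraint becomes tight is the primal–dual method of Bar-Yehuda and Even [12]. Charging points by a squared score, and comparing the charges on inliers and outliers, is the principle of robust filtering [13] and of adaptive regularization [10, 11]. Inverse scale space methods [14] accumulate *signed* correlations. In one dimension our argument reduces to a form of Lanchester's square law [15].

**Paper Organization**: Section 2 fixes the model and Section 3 describes the algorithm. Section 4 states its guarantees, and Section 5 treats sparse problems. Complete proofs are in the appendices.

## 2 Problem Formulation

We assume that $X$ has rank $p$ and that
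$$y=X^\top w^*+b+\varepsilon .$$
Here $\varepsilon$ is arbitrary dense noise and $b$ is supported on a set $B$. We call $G=[n]\setminus B$ the clean set. All of $w^*,\varepsilon,B,b$ may depend on $X$.

A *static* adversary fixes $b$ once, as in [1]. A *reactive* adversary fixes $B$, but may change $b_B$ before every refit, knowing the state of the algorithm. Our guarantees for recovering $w^*$ hold against reactive adversaries, and hence against static ones.

We write $X_S=[x_i]_{i\in S}$, use $\|\cdot\|$ for the Euclidean and operator norms, and put $\|w\|_\Sigma^2=w^\top\Sigma w$. The letters $g,g'$ denote independent standard normal variables, with density $\varphi$. We index the constants of [1] by cardinalities.

**Definition 1 (SSC and SSS constants).** The subset strong convexity and smoothness constants of $X$ are
$$\lambda(j)=\min_{|S|=j}\lambda_{\min}(X_SX_S^\top),\qquad \Lambda(j)=\max_{|S|=j}\lambda_{\max}(X_SX_S^\top).$$

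## 3 Tally: Rejection by Accumulated Residuals

Each active point has a tally that grows at a rate equal to its squared residual. The first point to reach one is rejected, the model is refitted, and the remaining tallies carry over.

> **Algorithm 1: Tally.** Set $S_0=[n]$ and $c=0$. For $t=0,1,\dots$:
> 1. Let $w^t$ be the least squares fit on $S_t$. Set $r_i^t=y_i-x_i^\top w^t$ for $i\in S_t$, and $r_i^t=0$ otherwise.
> 2. If $r^t=0$, set $T=t$ and stop.
> 3. Let $\tau_t=\min_{i:\,r_i^t\ne0}(1-c_i)/(r_i^t)^2$, attained at $i_t$.
> 4. Set $c_i\leftarrow c_i+\tau_t(r_i^t)^2$ for all $i$, and $S_{t+1}=S_t\setminus\{i_t\}$.

No tally exceeds one, and every rejected point has tally exactly one.

Since $Xr^t=0$ and $r^t_{i_t}\neq0$, the rejected vector lies in the span of the other active vectors. Hence every fit is unique and $T\le n-p$. With rank-one updates the run costs $O(n^2p)$ arithmetic operations, whatever the magnitudes of the corruptions.

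The residuals are unchanged if $X$ is multiplied on the left by an invertible matrix. We may therefore compute $\lambda$ and $\Lambda$ after any such transformation.

Without dense noise the output is $w^T$. With dense noise the output $\hat w$ is the iterate that minimizes $\mathcal L(w)$, the sum of the $\lceil n/2\rceil$ smallest squared residuals on the initial data.

## 4 Recovery Guarantees

We begin with fixed designs and no dense noise.

**Theorem 2.** *Let $1\le k<n$ and $m=n-k$. Let $0=\ell_0\le\ell_1\le\dots\le\ell_m$ be a convex sequence.*

*(a) Suppose that $\varepsilon=0$, $|B|\le k$, $\lambda(j)\ge\ell_j$ for all $j\le m$, and*
$$k\,\Lambda(k)<\sum_{j=1}^m(\ell_{j-1}+\ell_j). \tag{2}$$
*Then $w^T=w^*$.*

*(b) Suppose that $\Lambda\ge k(\ell_m-\ell_{m-1})$ and that $k\Lambda$ exceeds the right side of (2). Then there is a design with $\Lambda(k)=\Lambda$ and $\lambda(j)=\ell_j$ for $j\le m$, on which $k$ static corruptions force $w^T\ne w^*$.*

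*Proof (Sketch).* By the normal equations, the corrupted and the clean points pull on the fit with equal and opposite forces. Each corrupted point can spend at most one unit of tally. This bounds the time integral of the squared force by $k\Lambda(k)$. To exhaust the clean points in some direction, that integral must reach the right side of (2). Jensen's inequality shows that the adversary cannot lower this cost by changing direction during the run. The details are in Appendices A and B. ∎

*Remark 1.* The right side of (2) is twice the area under $\ell$. In the location model $x_i=1$, condition (2) reads $k^2<m^2$, which is the optimal $\alpha<1/2$.

*Remark 2.* The analysis of Torrent assumes $R:=\lambda(m)/\Lambda(k)>1+\sqrt2$. Always $\lambda(m-i)\ge\lambda(m)-\max(1,i/k)\Lambda(k)$. So for $R>1$ we may take
$$\ell_j=(R-1)\Lambda(k)\Big(1-\frac{m-j}{Rk}\Big)_+ .$$
The right side of (2) is then at least $R(R-1)k\Lambda(k)$. Thus $R>(1+\sqrt5)/2$ already suffices for Tally.

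For Gaussian designs a finer form of the argument gives the constant
$$\alpha_*=1-\sqrt{2/\pi}=0.2021\ldots$$

**Theorem 3.** *For every $\alpha<\alpha_*$ there is $C=C(\alpha)$ with the following property. Let $x_i\sim\mathcal N(0,\Sigma)$ be independent, with $\Sigma$ invertible and $n\ge C(p+\log\frac1\delta)$. With probability at least $1-\delta$, for all $w^*$, all $\varepsilon$ and all reactive adversaries with $|B|\le\alpha n$,*
$$\|\hat w-w^*\|_\Sigma\le C\,\|\varepsilon\|/\sqrt n,\qquad\text{and}\qquad w^T=w^*\ \text{ if }\varepsilon=0 .$$

**Theorem 4.** *Fix $p$ and an invertible $\Sigma$, and let $n\to\infty$ with $\varepsilon=0$. The following hold with probability tending to one.*

*(a) If $\alpha>\alpha_*$, a reactive adversary can make all iterates equal to the same wrong vector.*

*(b) If $p=1$ and $\alpha>0.225$, a static adversary can force $w^T\ne w^*$.*

The next result assumes nothing about the responses.

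**Theorem 5.** *Normalize $X$ so that $XX^\top=I$, and let $y$ be any fixed vector. If $k\ge1$, $t\le T$, $t+k\le n$ and $t\,\lambda(n-t-k)\ge k$, then $\|r^t\|^2\le\mathrm{OPT}_k$.*

*Remark 3.* A single run serves all $k$ at once. For Gaussian designs with $k=\alpha n\ge p$ and $\alpha$ small, a union bound gives $1-\lambda(n-3k)=\Lambda(3k)=O(\alpha\log\frac1\alpha)$ with high probability. Then $\lceil(1+O(\alpha\log\frac1\alpha))k\rceil$ rejections suffice.

## 5 High-dimensional Robust Regression

Suppose now that $\|w^*\|_0\le s^*$, and drop the rank assumption on $X$. We give tallies to the features as well.

> **Algorithm 2: Tally-HD**, with parameter $\theta>0$. Start with $S_0=[n]$, $W_0=\emptyset$ and all tallies zero. For $t=0,1,\dots$:
> 1. Let $w^t$ be the least squares fit on $S_t$ with support in $W_t$. Define $r^t$ as before and set $h^t=Xr^t$.
> 2. If $r^t=0$, set $T=t$ and stop.
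> 3. Raise the tally of point $i$ at rate $(r_i^t)^2$ and that of feature $j$ at rate $(h_j^t)^2/\theta$. Continue for the time $\tau_t$ that it takes a tally with nonzero rate to reach one.
> 4. Remove that point from $S_t$, or add that feature to $W_t$.

Each fit is a regression on the selected features and the indicator vectors of the rejected points. The residual is orthogonal to these columns and not to the new one. So the columns stay independent and $T\le n$.

**Theorem 6.** *For every $\alpha<\alpha_*$ there is $C=C(\alpha)$ with the following property. Let $x_i\sim\mathcal N(0,\Sigma)$ be independent, and let $\kappa$ be the condition number of $\Sigma$. Take an integer $s\ge C\kappa s^*$ and set $\theta=5n^2\lambda_{\max}(\Sigma)/s$. If $n\ge C(s\log(ep)+\log\frac1\delta)$, then the conclusions of Theorem 3 hold for Tally-HD and all $s^*$-sparse $w^*$. Moreover, all iterates are $s$-sparse.*

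Keeping only the feature tallies gives a forward selection method for any differentiable $f:\mathbb R^d\to\mathbb R$.

> **Algorithm 3: Tally-FS.** Start with $J_0=\emptyset$ and all tallies zero. At step $t$, let $z^t$ minimize $f$ over vectors supported in $J_t$, and set $h^t=\nabla f(z^t)$. If $h^t=0$, stop, and regard all later iterates as equal to $z^t$. Otherwise raise the tallies at rates $(h^t_j)^2$ for the time $\tau_t$ that it takes one with nonzero rate to reach one. Add that index to $J_t$.

**Definition 7 (RSC, RSS and RIP constants).** The constants $\rho_s^-$ and $\rho_s^+$ satisfy
$$\tfrac12\rho_s^-\|e\|^2\le f(z+e)-f(z)-\langle\nabla f(z),e\rangle\le\tfrac12\rho_s^+\|e\|^2$$
for all $z$ and all $s$-sparse $e$. For a matrix $A$, let $\delta_s=\max_{|U|\le s}\|A_U^\top A_U-I\|$.

**Theorem 8.** *If $k\ge1$, $\rho^-_{s+k}>0$ and $s\ge k\rho_s^+/\rho^-_{s+k}$, then $f(z^s)\le f(z^*)$ for every $k$-sparse $z^*$.*

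**Theorem 9.** *Let $f(z)=\frac12\|y-Az\|^2$, where $y=Az^*+\varepsilon$ and $z^*$ is $k$-sparse. Suppose that $\delta_N<\sqrt{1-k/N}$ for some integer $N>k$. Then some $t<N$ satisfies*
$$\|z^t-z^*\|\le\frac{\sqrt{1+\delta_N}}{\sqrt{1-k/N}-\delta_N}\,\|\varepsilon\| .$$
*In particular, if $\varepsilon=0$, then Tally-FS stops at $z^*$ in fewer than $N$ steps.*

*Remark 4.* Cai and Zhang [8] proved that $L_1$ minimization succeeds under the hypothesis of Theorem 9. They also showed that for $N\ge4k/3$ and large $k$ it can fail just beyond it.

*Remark 5.* The sparsity bound of [10] is $(12\tilde\kappa+6)k$ with $\tilde\kappa=\rho_2^+/\rho^-_{s+k}$. Theorem 8 improves on it whenever $\rho_s^+\le12\rho_2^+$. This always holds for RLSR with $n\ge2p$, where $1-p/n\le\rho_2^+\le\rho_s^+\le1$. See [16] for evidence that a linear dependence on the condition number is unavoidable.

## A A Change of Time

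This appendix applies to both Tally and Tally-HD. Put $e_t=w^*-w^t$, and suppose that for some $\eta\in[0,1)$
$$e_T\ne0,\qquad \|\varepsilon\|\le\eta\sqrt n\,\|e_t\|\quad\text{for all }t\le T. \tag{3}$$
The proofs of Theorems 2(a), 3 and 6 derive a contradiction from (3).

Divide $[0,\infty)$ into consecutive intervals. Step $t<T$ receives length $\tau_t\|e_t\|^2$, and step $T$ receives the remaining half-line. For $u$ in the interval of step $t$, set
$$v(u)=\frac{e_t}{\|e_t\|},\qquad \bar r(u)=\frac{r^t}{\|e_t\|},\qquad \xi(u)=\frac{\varepsilon}{\|e_t\|}.$$
A step with $e_t=0$ receives an empty interval. By (3) such a step occurs only if $\varepsilon=0$, and then it adds nothing to the clean tallies.

An active clean point has $\bar r_i=x_i^\top v+\xi_i$, and a rejected one has tally one. Therefore
$$\int_0^\infty\bar r_i^2\le1\quad(i\in[n]),\qquad \int_0^u\bar r_i^2=\min\Big\{1,\int_0^u(x_i^\top v+\xi_i)^2\Big\}\quad(i\in G). \tag{4}$$
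Define
$$H(u)=\sum_{i\in G}\int_0^u\bar r_i^2,\qquad F=-\sum_{i\in B}\bar r_i\,x_i^\top v,\qquad D=\sum_{i=1}^n\bar r_i\,x_i^\top v,$$
$$\Psi(u)=\min_{\|v\|=1}\sum_{i\in G}\min\{1,u(x_i^\top v)^2\}.$$
For Tally, the normal equations give $D=0$.

**Lemma 10.** *Under (3),*

*(a) $H(u)\ge\Psi(u)-2\eta n\sqrt u$ for all $u>0$;*

*(b) $(1-\eta)H'\le F+D+\eta n$ almost everywhere.*

*Proof.* (a) The map $a\mapsto\min(1,a^2)$ is 2-Lipschitz. By (4) and the triangle inequality in $L^2[0,u]$, each $i\in G$ satisfies
$$\int_0^u\bar r_i^2\ge\min\Big\{1,\int_0^u(x_i^\top v)^2\Big\}-2\Big(\int_0^u\xi_i^2\Big)^{1/2}.$$
By Jensen's inequality, the minimum is at least
$$\frac1u\int_0^u\min\{1,u(x_i^\top v(u'))^2\}\,du'.$$
Summed over $G$, this is at least $\Psi(u)$. Since $\|\xi\|\le\eta\sqrt n$, Cauchy–Schwarz bounds the sum of the subtracted terms by $2\eta n\sqrt u$.

(b) We have
$$F+D=\sum_{i\in G}\bar r_i(\bar r_i-\xi_i)\ge H'-\eta\sqrt{nH'}\ge(1-\eta)H'-\eta n.\qquad∎$$

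## B Proof of Theorem 2

Put $a_j=\ell_j-\ell_{j-1}$, so that $0\le a_1\le\dots\le a_m$. Let $V(u)=\sum_ja_j\mathbf 1\{ua_j<1\}$. Then
$$I:=\int_0^\infty V^2=\sum_{j,l}\min(a_j,a_l)=\sum_{j=1}^m(\ell_{j-1}+\ell_j). \tag{5}$$

**Part (a).** Enlarge $B$ so that $|B|=k$. Suppose that $w^T\ne w^*$. Then (3) holds with $\eta=0$.

By Lemma 10(b), $0\le H'\le F$. By Cauchy–Schwarz, $F^2\le\Lambda(k)\sum_{i\in B}\bar r_i^2$. Hence (4) gives
$$\int_0^\infty(H')^2\le k\Lambda(k).$$

Next, fix $u>0$ and a unit vector $v$. Let $j$ be the number of clean points with $u(x_i^\top v)^2<1$. Then
$$\sum_{i\in G}\min\{1,u(x_i^\top v)^2\}\ge m-j+u\ell_j\ge\sum_{l=1}^m\min(1,ua_l).$$
By Lemma 10(a), the last expression is a lower bound on $H(u)$. Consequently
$$\int_0^\infty VH'=\sum_{j:\,a_j>0}a_jH(1/a_j)\ge\sum_{j,l}\min(a_j,a_l)=I .$$
Cauchy–Schwarz now gives $I^2\le I\cdot k\Lambda(k)$, which contradicts (2).

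**Part (b).** For $p=1$ and $S\subseteq[n]$, put $I_S=\sum_{i,j\in S}\min(x_i^2,x_j^2)$.

**Lemma 11.** *Let $p=1$, $w^*=0$, $y_i=0$ on $G$ and $y_i=x_i$ on $B$. If $I_B>I_G$, then $w^T\ne0$.*

*Proof.* Let $V_G^t$ and $V_B^t$ be the sums of $x_i^2$ over the active clean and the active corrupted points. The normal equation is
$$V_G^tw^t=V_B^t(1-w^t).$$
Introduce two clocks, $u=\sum\tau_t(w^t)^2$ and $u'=\sum\tau_t(1-w^t)^2$, summed over the steps taken so far. A clean point has tally $\min(1,ux_i^2)$, and a corrupted point has tally $\min(1,u'x_i^2)$.

Write $V_S(u)=\sum_{i\in S}x_i^2\mathbf 1\{ux_i^2<1\}$. At the end of the run,
$$\int_0^uV_G^2=\sum_t\tau_t(V_G^tw^t)^2=\sum_t\tau_t\big(V_B^t(1-w^t)\big)^2=\int_0^{u'}V_B^2 .$$
As in (5), the left side is at most $I_G$. If $w^T=0$, then every corrupted point with $x_i\ne0$ has been rejected, so the right side equals $I_B$. This contradicts $I_B>I_G$. ∎

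Take $m$ clean points $x_j=\sqrt{a_j}$ and $k$ corrupted points equal to $\sqrt{\Lambda/k}$. Since $\Lambda/k\ge a_m$, this design has the stated constants. Here $I_G=I$ and $I_B=k\Lambda$, so Lemma 11 proves part (b). ∎

## C Estimates for Gaussian Designs

For $q>0$ define
$$P(q)=\mathbb P(|g|\le q),\qquad \mu(q)=\mathbb E[|g|;|g|>q]=2\varphi(q),$$
$$\nu(q)=\mathbb E[g^2;|g|\le q]=P(q)-2q\varphi(q),\qquad I(q)=\mathbb E[\min(g^2,g'^2);\ |g|,|g'|\le q].$$
Since $P'=2\varphi$,
$$I(q)=2\int_0^q\nu(a)P'(a)\,da=P(q)^2-\tfrac2\pi(1-e^{-q^2})=\mu(q)^2+P(q)^2-\tfrac2\pi. \tag{6}$$
Thus $I(q)=\mu(q)^2$ exactly when $P(q)=\sqrt{2/\pi}=1-\alpha_*$. Call this point $q_*$, and put $\mu=\mu(q_*)$ and $\nu=\nu(q_*)$. Since $P(1.25)<0.79$, we have $q_*^2>1.56$.

We use the following theorem of Székely and Bakirov [17].

> *If $Y$ is a positive semidefinite quadratic form in centered Gaussian variables with $\mathbb EY=1$, then $\mathbb P(Y>x)\le\mathbb P(g^2>x)$ for all $x\ge1.54$.*

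**Lemma 12.** *Let $\eta\in(0,1)$, and let $x_1,\dots,x_n$ be independent $\mathcal N(0,I_d)$ vectors with $n\ge C(\eta)(d+\log\frac1\delta)$. With probability at least $1-\delta$, the following hold.*

1. *For all unit $v$ and all $a\ge0$, $\ \big|\frac1n\#\{i:|x_i^\top v|>a\}-\mathbb P(|g|>a)\big|\le\eta$.*
2. *$\|X\|\le2\sqrt n$.*
3. *For all $Q\succeq0$ of trace one and all $|B|\le\alpha_*n$, $\ \sum_{i\in B}(x_i^\top Qx_i)^{1/2}\le(\mu+\eta)n$.*

*Proof.* Item 1 is uniform convergence over unions of two halfspaces, a class of VC dimension $O(d)$. Item 2 is the standard bound on the norm of a Gaussian matrix. Both can be found in [18].

For item 3, let $\gamma=\eta/4$ and $R=\lceil1/\gamma\rceil$. On $\mathbb R^{R\times d}$ define the seminorm
$$\mathcal M(Z)=\max_{|B|\le\alpha_*n}\sum_{i\in B}\|Zx_i\|.$$
Fix $Z$ with $\|Z\|_F=1$. We have
$$\mathcal M(Z)\le\alpha_*nq_*+\sum_{i=1}^n(\|Zx_i\|-q_*)_+ .$$
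Integrating the Székely–Bakirov inequality gives $\mathbb E(\|Zx_i\|-q_*)_+\le\mathbb E(|g|-q_*)_+=\mu-\alpha_*q_*$. Hence $\mathbb E\mathcal M(Z)\le\mu n$.

As a function of $X$, $\mathcal M(Z)$ is $\sqrt n$-Lipschitz in the Frobenius norm. So it exceeds $(\mu+\gamma)n$ with probability at most $e^{-\gamma^2n/2}$. A union bound over a $\gamma$-net of the unit sphere, of size at most $(3/\gamma)^{Rd}$, yields
$$\mathcal M(Z)\le\frac{\mu+\gamma}{1-\gamma}\,n\,\|Z\|_F\qquad\text{for all }Z.$$

Now fix $X$ in this event. Given $Q$, let $Z$ have independent $\mathcal N(0,Q/R)$ rows. Then $\mathbb E\|Z\|_F\le1$. Also $\mathbb E\|Zx\|\ge\sqrt{1-1/R}\,(x^\top Qx)^{1/2}$, because a chi variable has variance at most one. Averaging over $Z$ gives
$$\sum_{i\in B}(x_i^\top Qx_i)^{1/2}\le\frac{\mu+\gamma}{(1-\gamma)^{3/2}}\,n\le(\mu+\eta)n.\qquad∎$$

## D Proofs of Theorems 3 and 6

Put $\Delta=\alpha_*-\alpha$ and $\eta=\nu\Delta/8$. Note that $\eta<0.03$.

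### D.1 Theorem 3

Whiten the data, so that $\|\cdot\|_\Sigma$ becomes the Euclidean norm, and work on the event of Lemma 12. Suppose that (3) holds. The only property of $D$ that we use is
$$\int_0^\infty D^2\le\eta^2n^2, \tag{7}$$
which is trivial for Tally.

Define $V(u)=\mathbb E[g^2;\ |g|\le q_*,\ ug^2<1]$. By Fubini's theorem and (6),
$$\int_0^\infty V\le1,\qquad\int_0^\infty V^2=I(q_*)=\mu^2,\qquad\int_0^\infty VH'=\mathbb E[g^2H(g^{-2});\ |g|\le q_*].$$

**The clean points.** Let $0<a\le q_*$. We use the identity $\min(a^2,z^2)=\int_0^a2a'\mathbf 1\{|z|>a'\}\,da'$, Lemma 12(1), and $|B|\le\alpha n$. They give
$$a^2\Psi(a^{-2})\ge n\big(\mathbb E\min(a^2,g'^2)-(\eta+\alpha)a^2\big)=n\big(\mathbb E[\min(a^2,g'^2);|g'|\le q_*]+(\Delta-\eta)a^2\big).$$
Apply Lemma 10(a) with $u=a^{-2}$, substitute $a=|g|$, and integrate over $|g|\le q_*$:
$$\int_0^\infty VH'\ge n(\mu^2+\nu\Delta-3\eta). \tag{8}$$

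**The corrupted points.** The matrix $Q=\mu^{-2}\int_0^\infty V^2\,vv^\top$ is positive semidefinite and has trace one. By Cauchy–Schwarz, (4) and Lemma 12(3),
$$\int_0^\infty VF\le\sum_{i\in B}\Big(\int_0^\infty V^2(x_i^\top v)^2\Big)^{1/2}=\mu\sum_{i\in B}(x_i^\top Qx_i)^{1/2}\le\mu(\mu+\eta)n .$$
By (7), $\int VD\le\mu\eta n$. Lemma 10(b) therefore gives
$$(1-\eta)\int_0^\infty VH'\le n(\mu^2+3\eta). \tag{9}$$

Since $\mu^2+\nu\Delta<1$, (8) and (9) imply $\nu\Delta\le7\eta$. This contradicts the choice of $\eta$, so (3) fails. If $\varepsilon=0$, this means $e_T=0$. In general it means that some iterate has $\|e_t\|\le\|\varepsilon\|/(\eta\sqrt n)$.

**Selecting the output.** Consider any iterate $w$, with error $e\neq0$. By Lemma 12(1), at most $0.11n$ points have $|x_i^\top e|\le0.1\|e\|$. So every set of $\lceil n/2\rceil$ points contains at least $0.18n$ clean points with $|x_i^\top e|>0.1\|e\|$. This gives the lower bound in
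$$0.04\sqrt n\,\|e\|-\|\varepsilon\|\le\sqrt{\mathcal L(w)}\le2\sqrt n\,\|e\|+\|\varepsilon\| .$$
The upper bound follows by using only clean points and Lemma 12(2). Both bounds also hold when $e=0$. Apply the lower bound to $\hat w$ and the upper bound to the iterate found above. The claimed error bound follows. ∎

### D.2 Theorem 6

We may assume $s\ge5\kappa s^*/\eta^2$. For each set $U$ of at most $2s$ features, apply Lemma 12 to the vectors $\Sigma_{UU}^{-1/2}(x_i)_U$. By a union bound, all these events hold together with probability at least $1-\delta$.

**Sparsity.** Suppose that $W_T$ contains a set $W$ of size $s$. Each feature in $W$ has tally one, and the point tallies sum to at most $n$. By Lemma 12(2),
$$\theta s=\sum_t\tau_t\|h_W^t\|^2\le4n\lambda_{\max}(\Sigma)\sum_t\tau_t\|r^t\|^2\le4n^2\lambda_{\max}(\Sigma).$$
This contradicts the choice of $\theta$. Hence $|W_T|<s$.

**Recovery.** Let $K=\operatorname{supp}w^*$. All the errors $e_t$ are supported in the single set $U=W_T\cup K$, which has size at most $2s$. We can thus repeat Section D.1 in the whitened coordinates of $U$, provided that (7) holds.

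The vector $h^t$ vanishes on $W_t$, and $e_t$ is supported in $W_t\cup K$. Therefore
$$|\langle h^t,e_t\rangle|\le\|h_K^t\|\,\|e_t\|_\Sigma\big/\sqrt{\lambda_{\min}(\Sigma)}.$$
The interval of step $t<T$ has length $\tau_t\|e_t\|_\Sigma^2$, and on it $D=\langle h^t,e_t\rangle/\|e_t\|_\Sigma^2$. On the final half-line $D=0$. Hence
$$\int_0^\infty D^2\le\frac{\sum_t\tau_t\|h_K^t\|^2}{\lambda_{\min}(\Sigma)}\le\frac{\theta s^*}{\lambda_{\min}(\Sigma)}=\frac{5\kappa s^*}{s}\,n^2\le\eta^2n^2.\qquad∎$$

## E Proof of Theorem 4

By invariance we may take $\Sigma=I$.

**Part (a).** Let $w^*$ be the first basis vector, and write $x_i=(g_i,z_i)$ with $g_i\in\mathbb R$. Choose $q$ with $\alpha_*<1-P(q)<\alpha$, and put $B=\{i:|g_i|>q\}$. Then $|B|\le\alpha n$ with probability tending to one. By (6), $I(q)<\mu(q)^2$.

The adversary keeps every fit equal to $0$. While it does so, a clean point is rejected at time $u=g_i^{-2}$, where $u=\sum\tau_t$. Define
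$$\big(V(u),Z(u)\big)=\sum_{i\in G}g_ix_i\mathbf 1\{ug_i^2<1\},\qquad (M,Z_B)=\sum_{i\in B}\operatorname{sign}(g_i)\,x_i ,$$
where $V(u)$ and $M$ are the first coordinates. At time $u$ the adversary reports
$$y_i(u)=-\frac{V(u)}M\operatorname{sign}(g_i)-x_i^\top(X_BX_B^\top)^{-1}\zeta(u)\quad(i\in B),\qquad \zeta=\Big(0,\ Z-\frac VMZ_B\Big).$$
Then $\sum_{i\in B}y_ix_i=-(V,Z)$. So the fit is indeed $0$ for as long as all of $B$ is active. It remains to show that $\int_0^\infty y_i^2<1$ for every $i\in B$.

For the first term of $y_i$, the law of large numbers gives
$$\frac1{M^2}\int_0^\infty V^2=\frac1{M^2}\sum_{i,j\in G}\min(g_i^2,g_j^2)\longrightarrow\frac{I(q)}{\mu(q)^2}<1 .$$

For the second term, the $z_i$ are independent of the $g_i$. Hence $\mathbb E\int\|Z\|^2\le pn$ and $\mathbb E\|Z_B\|^2\le pn$, so that $\int\|\zeta\|^2=O_P(n)$. Moreover $\|(X_BX_B^\top)^{-1}\|=O_P(1/n)$ and $\max_i\|x_i\|=O_P(\sqrt{\log n})$. The second term therefore has $L^2$ norm $o_P(1)$, uniformly in $i$.

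With probability tending to one, then, no corrupted point is ever rejected, and every iterate equals $0\ne w^*$.

**Part (b).** Take $q\approx1.2133$ with $1-P(q)=0.225$, and put $B=\{i:|x_i|>q\}$. By (6),
$$I_G/n^2\to I(q)=0.110\ldots$$
Letting $q\to\infty$ in (6) gives $\mathbb E\min(g^2,g'^2)=1-2/\pi$. Splitting this expectation according to which of $|g|,|g'|$ exceed $q$ gives
$$I_B/n^2\to1-\tfrac2\pi-I(q)-2\big(1-P(q)\big)\nu(q)=0.113\ldots$$
Lemma 11 completes the proof. ∎

## F Proofs of Theorems 8, 9 and 5

Let $K\supseteq\operatorname{supp}z^*$ have size $k$, and now put $e_t=z^t-z^*$. The gradient $h^t$ vanishes on $J_t$, and $e_t$ is supported in $J_t\cup K$. Therefore
$$\langle h^t,e_t\rangle\le\|h_K^t\|\,\|e_t\|. \tag{10}$$

**Proof of Theorem 8.** For $t\le s$, restricted strong convexity and (10) give
$$f(z^t)-f(z^*)\le\langle h^t,e_t\rangle-\tfrac12\rho^-_{s+k}\|e_t\|^2\le\frac{\|h_K^t\|^2}{2\rho^-_{s+k}} .$$
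If the algorithm stops by step $s$, this proves the claim.

Otherwise $|J_s|=s$. For $t<s$ the vector $z^t-h^t_{J_s}/\rho_s^+$ is supported in $J_s$. Restricted smoothness and the optimality of $z^s$ give
$$f(z^t)-f(z^s)\ge\frac{\|h^t_{J_s}\|^2}{2\rho_s^+}.$$
Subtract this from the previous inequality, multiply by $\tau_t$, and sum over $t<s$. The tallies on $K$ total at most $k$, and those on $J_s$ total exactly $s$. Hence
$$\Big(\sum_{t<s}\tau_t\Big)\big(f(z^s)-f(z^*)\big)\le\frac k{2\rho^-_{s+k}}-\frac s{2\rho_s^+}\le0 .$$
Since $\tau_0>0$, the claim follows. ∎

**Proof of Theorem 9.** Suppose that the bound fails for every $t<N$. Consider a step with $|J_t\setminus K|<N-k$, so that $t<N$. Let $U\supseteq J_t\cup K$ be any set with $|U|\le N$. Since $h^t=A^\top(Ae_t-\varepsilon)$,
$$\|h_U^t-e_t\|\le\delta_N\|e_t\|+\sqrt{1+\delta_N}\,\|\varepsilon\|<\sqrt{1-k/N}\,\|e_t\| .$$
Squaring gives
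$$2\langle h^t,e_t\rangle>\|h_U^t\|^2+\frac kN\|e_t\|^2\ge2\sqrt{k/N}\,\|h_U^t\|\,\|e_t\| .$$
Together with (10), this yields
$$\|h_K^t\|^2>\frac kN\|h_U^t\|^2. \tag{11}$$

In particular $h^t\ne0$. So the algorithm reaches a first step $\bar t$ with $|J_{\bar t}\setminus K|=N-k$. Take $U=J_{\bar t}\cup K$, multiply (11) by $\tau_t$, and sum over $t<\bar t$. Let $c_K$ be the total tally on $K$ at that moment. Since $\tau_0>0$, we obtain
$$c_K>\frac kN(c_K+N-k).$$
This says $c_K>k$, which is impossible because no tally exceeds one. ∎

**Proof of Theorem 5.** On $\mathbb R^n$ define
$$f(z)=\tfrac12\min_w\|y-X^\top w-z\|^2=\tfrac12\|(I-X^\top X)(y-z)\|^2 .$$
The minimum of $f$ over vectors supported in $[n]\setminus S_t$ is $\frac12\|r^t\|^2$, and the gradient at the minimizer is $-r^t$. Thus Tally is Tally-FS applied to $f$. The minimum of $f$ over $k$-sparse vectors is $\frac12\mathrm{OPT}_k$.

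The Hessian of $f$ is the projection $I-X^\top X$. So we may take $\rho_j^+=1$ and
$$\rho_j^-=1-\Lambda(j)=\lambda(n-j).$$
The result follows from Theorem 8 with $s=t$. ∎
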